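# A Note on Simultaneously Optimal Signaling for Vector Gaussian Wiretap Channels with a Shared Terminal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Shamai found the secrecy capacity of the vector Gaussian wiretap channel by enhancing it to a degraded one. This note asks when one signaling scheme can approach the secrecy capacities of several such channels that share their legitimate receiver, or share their eavesdropper. We answer the question for any finite number of channels, with positive definite noise covariances and a positive definite power-covariance constraint. The linear estimation error covariance of the shared terminal must split into beams, along each of which every enhanced channel agrees with one of its two terminals. This condition is necessary and sufficient. It can require more beams than antennas, and it cannot be checked on subfamilies of bounded size. When the differences between the noise covariances of the shared terminal and the others are nonsingular, we also show that the unavoidable loss has the order of a squared commutator.

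## 1 Introduction

Consider a transmitter with $t$ antennas that is heard by $J+1$ terminals:
$$
y_j[m]=x[m]+w_j[m],\qquad j=0,\dots,J. \tag{1}
$$
The noise at terminal $j$ is i.i.d. $\mathcal N(0,K_j)$ with $K_j\succ0$. For a given $S\succ0$, the input obeys
$$
\frac1n\sum_{m=1}^n x[m]x[m]^T\preceq S. \tag{2}
$$
Terminals $0$ and $j$ form a wiretap channel, which we call link $j$, with secrecy capacity $C_j$. There are two cases.

* **Case E.** Terminal $0$ is the legitimate receiver, and the others are non-colluding eavesdroppers.
* **Case R.** Terminal $0$ is the eavesdropper, and the others are legitimate receivers.

Upper signs below refer to Case E and lower signs to Case R. Logarithms are natural.

A *scheme* is a pair $(U,X^n)$ of any block length, where $U$ is finite-valued and $X^n$ satisfies (2). Its Csiszár–Körner rate on link $j$ is
$$
R_j=\pm\tfrac1n\left[I(U;Y_0^n)-I(U;Y_j^n)\right].
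$$
The price of using one scheme on all links is
$$
\delta=\inf_{\text{schemes}}\ \max_{1\le j\le J}\,(C_j-R_j)\ \ge 0 .
$$

Fano's inequality and random coding over blocks [5], [6] give these quantities their usual meaning. The compound secrecy capacity, under weak secrecy, is $\sup\min_jR_j$. It therefore equals $\min_jC_j$ if $\delta=0$, and it equals $C-\delta$ if every $C_j=C$. In Case E, $\delta=0$ says that one sequence of reliable codes leaves every eavesdropper with its largest possible equivocation.

A single link was solved by Khisti and Wornell [2], Oggier and Hassibi [3], and Liu and Shamai [1]. Bustin et al. [4] gave $C_j$ in closed form. The proof in [1] replaces the legitimate receiver's noise covariance by an *enhanced* one, $\tilde K_j\preceq K_0,K_j$, without changing the secrecy capacity. It is motivated by parallel channels, where the enhanced receiver coincides on each subchannel with the better of the two terminals.

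For several parallel links, the pairwise upper bound $\min_j C_j$ is attained. This was shown by Khisti, Tchamkerten and Wornell [7] in Case R, and by Liu, Prabhakaran and Vishwanath [8] in Case E. Other solved compound channels include degraded ones [5] and those with a dominant eavesdropper [6]. Chia and El Gamal [9] gave a Marton-type lower bound for two receivers. Khisti [10] showed that the pairwise bound can be loose. His degrees-of-freedom argument needs several receivers *and* several eavesdroppers, and it gives no loss when a terminal is shared.

In this note we determine exactly when $\delta=0$ for the model (1), (2). The parallel picture behind [1] turns out to be necessary, provided that the subchannels may outnumber the antennas. The converse follows an optimal scheme through all Gaussian observations near the shared terminal. Studying optimal codes at other noise levels is familiar for scalar channels [11], and auxiliary Gaussian observations go back to Ozarow [12]. The additional ingredient here is a decomposition lemma for convex sets of matrices, which handles any number of links at once.

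## 2 Simultaneous Optimality via a Beam Decomposition

### 2.1 Characterization

An invertible change of input coordinates leaves $\delta$ unchanged. Unless stated otherwise, we choose coordinates in which $S^{-1}+K_0^{-1}=\mathbf I$. Put
$$
D_j=\pm(K_0^{-1}-K_j^{-1}),\qquad M_j=S^{-1}+K_j^{-1}=\mathbf I\mp D_j,\qquad N_j=M_j^{\pm1}.
$$
Let $D_j=D_j^+-D_j^-$ be the decomposition into positive and negative parts. For positive definite matrices, define
$$
c(M,M')=\tfrac12\sum_i\log^+\lambda_i(M'^{-1}M).
$$
By [1], [4], $C_j=c(\mathbf I,N_j)$.

The enhanced channel of link $j$ is given by
$$
S^{-1}+\tilde K_j^{-1}=\mathbf I+(M_j-\mathbf I)^+. \tag{3}
$$
To see this, call the left side $\tilde M$. It dominates $\mathbf I$ and $M_j$, and preservation of the capacity means $\det\tilde M=\prod_i\max(1,\lambda_i(M_j))$. On the range of $(M_j-\mathbf I)^+$, the block of $\tilde M$ dominates that of $M_j$, and its Schur complement dominates the identity. Both relations must be equalities, which forces (3). Thus $\tilde K_j^{-1}$ exceeds the inverse noise covariances of the two terminals by $D_j^+$ and $D_j^-$.

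We first give an achievability result. Write $[\,\cdot\,]_\sigma$ for the principal submatrix indexed by $\sigma$.

**Theorem 1:** *Let $V$ be a $t\times k$ matrix with $VV^T=\mathbf I$, and let $\sigma_1,\dots,\sigma_J\subseteq\{1,\dots,k\}$. In either case, for every $\epsilon>0$ there is a scheme with*
$$
R_j\ge-\tfrac12\log\det\left[\mathbf I+V^T(N_j-\mathbf I)V\right]_{\sigma_j}-\epsilon\qquad\text{for all } j. \tag{4}
$$

The construction extends the product codes of [7], [8] to an overcomplete system of beams, namely the columns of $V$. As in [15], we obtain it from source coding.

*Proof of Theorem 1:* Let $Z\sim\mathcal N(0,V^TSV+\mathbf I-V^TV)$ and $X=VZ\sim\mathcal N(0,S)$. The inverse covariance of $Z$ given $Y_j$ is $\mathbf I+V^T(M_j-\mathbf I)V$. Given $Y_0$ it is $\mathbf I$, so the coordinates of $Z$ are conditionally independent given $Y_0$. With $\sigma=\sigma_j$, the log-determinant term in (4) equals
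$$
\begin{aligned}
&I(Z_\sigma;Y_0)-I(Z_\sigma;Y_j,Z_{\sigma^c})&&\text{in Case E},\\
&I(Z_\sigma;Y_j)-I(Z_\sigma;Y_0)&&\text{in Case R}.
\end{aligned} \tag{5}
$$
Quantize each $Z_i$ to a finite-valued $\hat Z_i$. Let $r_j$ denote (5) with $\hat Z$ in place of $Z$. Fine quantization makes $r_j$ arbitrarily close to (5).

Take $n$ i.i.d. copies. By the Slepian–Wolf theorem, there are functions $B_i$ of $\hat Z_i^n$ with
$$
H(B_i)\le nH(\hat Z_i|Y_0)+o(n),\qquad H(\hat Z_i^n|B_i,Y_0^n)=o(n).
$$
These imply $H(B_i|Y_0^n)\ge nH(\hat Z_i|Y_0)-o(n)$. Write $B=(B_1,\dots,B_k)$.

In Case R, take $U=B$. Conditional independence gives $I(U;Y_0^n)=o(n)$, and
$$
I(U;Y_j^n)\ge H(B_\sigma|Y_0^n)-H(\hat Z_\sigma^n|Y_j^n)\ge nr_j-o(n).
$$

In Case E, take $U=\hat Z^n$. Then
$$
\begin{aligned}
I(U;Y_0^n|B)-I(U;Y_j^n|B)&=H(U|Y_j^n,B)-o(n)\\
&\ge nH(\hat Z_\sigma|Y_j,\hat Z_{\sigma^c})-\sum_{i\in\sigma}H(B_i)-o(n)\\
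&\ge nr_j-o(n).
\end{aligned}
$$
To remove the conditioning, concatenate independent blocks drawn from the laws given $B=b$, in proportions approaching $\Pr(B=b)$.

In both cases the average input second moment is arbitrarily close to $S$. Scale the input down slightly, so that this moment is strictly below $S$. The effect on the rates is small, uniformly in $n$, by (7) below. Now repeat the scheme $\ell$ times independently, and send zero if (2) fails. The failure probability $p_\ell$ tends to zero. The replacement changes each rate by $O(p_\ell\log|\mathcal U|+1/\ell)$, where $\mathcal U$ is the alphabet of one copy of $U$. ∎

We now state the main result. Its condition does not depend on the input coordinates.

**Theorem 2:** *In both Case E and Case R, $\delta=0$ if and only if there are finitely many vectors $v_i\in\mathbb R^t$ such that*
$$
\sum_iv_iv_i^T=(S^{-1}+K_0^{-1})^{-1},\qquad
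\tilde K_j^{-1}v_i\in\{K_0^{-1}v_i,\ K_j^{-1}v_i\}\quad\text{for all } i,j. \tag{6}
$$

Hence (6) implies that the compound secrecy capacity is $\min_jC_j$. If (6) fails for the subfamily of links attaining this minimum, the compound secrecy capacity is strictly smaller.

Call $v$ *admissible* if, for each $j$, either $D_j^+v=0$ or $D_j^-v=0$. Let $\mathcal C$ be the cone of finite sums of matrices $vv^T$ with $v$ admissible. In our coordinates, (6) reads $\mathbf I\in\mathcal C$. Grouping the beams by their choice for each $j$ makes this a semidefinite feasibility problem with $2^J$ blocks.

The converse needs some standard facts and one lemma. Fix a scheme. For $M\succ S^{-1}$, let $Y_M^n$ be the output of a terminal with noise covariance $(M-S^{-1})^{-1}$. Set
$$
F(M)=\tfrac2nI(X^n;Y_M^n),\qquad G(M)=\tfrac2nI(X^n;Y_M^n|U),\qquad L=F-G=\tfrac2nI(U;Y_M^n).
$$

By [13], $\nabla F$ and $\nabla G$ are the time-averaged minimum mean-squared error matrices of the input given $Y_M^n$ and $(U,Y_M^n)$, respectively. Comparison with linear estimation gives
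$$
0\preceq\nabla G\preceq\nabla F\preceq M^{-1}. \tag{7}
$$
This uses (2) only in expectation. In particular, $G$, $L$ and $\log\det M-F$ are nondecreasing.

Both error matrices decrease as $M$ increases. Therefore
$$
F(M+\Lambda)+F(M+\Gamma)\ge F(M)+F(M+\Lambda+\Gamma)\qquad(\Lambda,\Gamma\succeq0), \tag{8}
$$
and likewise for $G$.

The functions $F$ and $G$ are also concave. Indeed, for any input law, the mutual information of a diagonal Gaussian channel is concave in its vector of signal-to-noise ratios [14, Sec. IV]. Any two positive definite matrices can be diagonalized by one congruence, so this gives concavity along every segment.

Finally, diagonalize $M$ and $M'$ by a congruence, and let $\tilde M$ be their entrywise maximum in that basis. Integrating (7) gives the enhancement bound
$$
L(M)-L(M')\le L(\tilde M)-L(M')\le2c(M,M'). \tag{9}
$$

Write $\langle\Sigma,\Delta\rangle=\operatorname{tr}\Sigma\Delta$. The following lemma is proved in Appendix A.

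**Lemma 1:** *Let $\mathcal K$ be a nonempty compact convex set of symmetric matrices. Suppose that its support function $h(\Delta)=\max_{\Sigma\in\mathcal K}\langle\Sigma,\Delta\rangle$ satisfies*
$$
h(\Delta+\Lambda)+h(\Delta+\Gamma)\le h(\Delta)+h(\Delta+\Lambda+\Gamma) \tag{10}
$$
*for all symmetric $\Delta$ and all $\Lambda,\Gamma\succeq0$.*

*(i) The set $\mathcal K$ has a least element $\underline\Sigma$ and a greatest element in the semidefinite order.*

*(ii) Suppose that $\Lambda_j,\Gamma_j\succeq0$ satisfy*
$$
h(\Lambda_j-\Gamma_j)=h(\Lambda_j)+h(-\Gamma_j),\qquad j=1,\dots,J. \tag{11}
$$
*Then, for every $\Sigma\in\mathcal K$, the matrix $\Sigma-\underline\Sigma$ is a finite sum of terms $vv^T$ such that, for each $j$, either $\Lambda_jv=0$ or $\Gamma_jv=0$.*

*Proof of Theorem 2:* Suppose that (6) holds. Apply Theorem 1 with columns $v_i$ and with $\sigma_j=\{i:D_j^+v_i\ne0\}$. The matrices $(\mathbf I-N_j)^+$ and $(\mathbf I-N_j)^-$ have the same kernels as $D_j^+$ and $D_j^-$, respectively. Thus $V^T(\mathbf I-N_j)^+V$ is supported on $\sigma_j\times\sigma_j$, and $V^T(\mathbf I-N_j)^-V$ vanishes there. The right side of (4) is then
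$$
-\tfrac12\log\det\left(\mathbf I-(\mathbf I-N_j)^+\right)-\epsilon=C_j-\epsilon .
$$
Hence $\delta=0$.

Conversely, take schemes with $R_j\to C_j$ for all $j$. Their functions $F$ and $G$ are uniformly Lipschitz by (7), and $0\le G\le F\le\log\det(SM)$. Pass to a locally uniformly convergent subsequence, and keep the same letters for the limits. Concavity, (8), (9) and the three monotonicity statements following (7) all persist.

Since $K_0^{-1}\succ0$, the point $\mathbf I$ is interior to the domain. The superdifferentials of $F$ and $G$ at $\mathbf I$ are therefore nonempty, compact and convex. The first has support function
$$
h_F(\Delta)=\lim_{\epsilon\downarrow0}\frac{F(\mathbf I)-F(\mathbf I-\epsilon\Delta)}{\epsilon},
$$
and the second has the analogous function $h_G$. Both satisfy (10), by (8).

Let $\underline F,\overline F$ and $\underline G,\overline G$ be the least and greatest elements given by Lemma 1(i). Monotonicity yields
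$$
0\preceq\underline G\preceq\underline F,\qquad \overline G\preceq\overline F\preceq\mathbf I .
$$
In particular, $E:=\mathbf I-\overline F+\underline G\succeq0$.

*Case E.* We have $L(\mathbf I)-L(\mathbf I-D_j)=2C_j$. By (9), for $0<\epsilon<1$,
$$
L(\mathbf I-\epsilon D_j)-L(\mathbf I-D_j)\le2C_j+\log\det(\mathbf I-\epsilon D_j^+).
$$
Subtract, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives the first line of
$$
\begin{aligned}
\operatorname{tr}D_j^+&\le h_F(D_j)-h_G(D_j)\\
&\le h_F(D_j^+)+h_F(-D_j^-)-\langle\underline G,D_j\rangle\\
&=\operatorname{tr}D_j^+-\langle E,D_j^+\rangle-\langle\underline F-\underline G,D_j^-\rangle .
\end{aligned}
$$
The last two inner products are nonnegative. So they vanish for every $j$, and equality holds throughout.

Their vanishing shows that $E$ and $\underline F-\underline G$ lie in $\mathcal C$. Equality in the second line gives (11) for $h_F$ and the pairs $(D_j^+,D_j^-)$. Lemma 1(ii) then gives $\overline F-\underline F\in\mathcal C$. Consequently,
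$$
\mathbf I=E+(\underline F-\underline G)+(\overline F-\underline F)\in\mathcal C .
$$

*Case R.* Now $L(\mathbf I+D_j)-L(\mathbf I)=2C_j$, and (9) gives
$$
L(\mathbf I+D_j)-L(\mathbf I+\epsilon D_j)\le2C_j-\log\det(\mathbf I+\epsilon D_j^+).
$$
In the same way,
$$
\begin{aligned}
\operatorname{tr}D_j^+&\le h_G(-D_j)-h_F(-D_j)\\
&\le h_G(D_j^-)+h_G(-D_j^+)+\langle\overline F,D_j\rangle\\
&=\operatorname{tr}D_j^+-\langle E,D_j^+\rangle-\langle\overline F-\overline G,D_j^-\rangle .
\end{aligned}
$$
Again equality holds throughout. Lemma 1(ii), applied to $h_G$ and the pairs $(D_j^-,D_j^+)$, gives
$$
\mathbf I=E+(\overline F-\overline G)+(\overline G-\underline G)\in\mathcal C .
$$
This proves (6) in both cases. ∎

When every $D_j$ is nonsingular, we can also determine the order of the loss. Let $P_j$ be the orthogonal projection onto the range of $D_j^+$. With $\|\cdot\|$ the operator norm, put
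$$
\gamma=\max_{i,j}\|P_iP_j-P_jP_i\| .
$$

**Theorem 3:** *Suppose that $K_0-K_j$ is nonsingular for every $j\ge1$. In the coordinates above, let $\mu$ be the smallest singular value among $K_0^{-1},D_1,\dots,D_J$, and let $\kappa=\max_j\max(\|M_j\|,\|M_j^{-1}\|)$. Then, in both cases,*
$$
\frac{\mu}{96}\,\gamma^2\ \le\ \delta\ \le\ 9^{J-1}t\kappa^2\,\gamma^2 .
$$

The proof is in Appendix B. Two nontrivial projections in general position do not commute. So $\delta>0$ for almost every pair of links with $D_1$ and $D_2$ both indefinite, and the behavior of parallel links is exceptional.

### 2.2 Physical intuition

An optimal code operates exactly at a decoding threshold of the shared terminal. If that terminal is moved slightly toward terminal $j$, part of the codeword is decodable and the rest is not. Different values of $j$ split the same codeword in different ways. Lemma 1 says that these splittings can be refined into beams, each of which lies entirely on one side for every link.

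The beams behave as parallel subchannels, but they need not be linearly independent. In the language of quantum measurements, $\{v_iv_i^T\}$ is a single measurement from which an optimal test of the sign of every $D_j$ can be read off. Condition (6) is thus one of joint measurability [16], and the vector $Z$ in Theorem 1 is a Naimark dilation.

The following family shows how far (6) goes beyond commutation. We now use unnormalized coordinates. Let $t=J+1$, with standard basis $e_0,\dots,e_J$, and let $T\succ0$ have unit diagonal. Take
$$
S=K_0=2T,\qquad K_j^{-1}=K_0^{-1}-\frac1{4t}\left(e_0e_j^T+e_je_0^T\right)\succ0 .
$$
Then $(S^{-1}+K_0^{-1})^{-1}=T$. The vectors $T^{1/2}(e_0+e_j)$ and $T^{1/2}(e_0-e_j)$ are orthogonal, and they span the ranges of the two parts of $D_j$. Hence the beams allowed in (6) are exactly the multiples of sign vectors. Theorem 2 becomes
$$
\delta=0\iff T\in\operatorname{conv}\left\{ss^T:s\in\{-1,1\}^t\right\}.
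$$
This set is the cut polytope, whose facets are Bell-type inequalities [17]. Three consequences follow.

1. *Extra beams can be necessary.* For $t=3$ and $T=\mathbf I$, condition (6) holds. It needs four beams, because three would have to be orthogonal sign vectors in $\mathbb R^3$.

2. *A loss can involve arbitrarily many links.* Let $J$ be even, and let all off-diagonal entries of $T$ equal $-\tau$, where $1/(J+1)<\tau<1/J$. The entries of $T$ sum to less than $1$, whereas $(\sum_is_i)^2\ge1$ for odd $t$. Hence $\delta>0$.

   Now drop link $j$, and delete row and column $j$ of $T$. The remaining matrix $T'$ is a mixture of $\mathbf I$ and the covariance of a uniform balanced sign vector, so it is a sum of sign beams. Extend each beam to coordinate $j$ by linear regression, and add a multiple of $e_j$ for the residual variance. This gives (6) for the remaining links.

   By symmetry, all the $C_j$ are equal. Their common value is therefore the compound secrecy capacity of any $J-1$ links, but not of all $J$.

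3. *Deciding whether $\delta=0$ is NP-hard.* Membership in the cut polytope is NP-complete [17]. Requiring $T\succ0$ does not change this. The facets have polynomial bit size, so mixing $T$ with a small enough multiple of $\mathbf I$, also of polynomial bit size, preserves the answer.

The converse perturbs the shared terminal both upward and downward in every direction. It therefore relies on that terminal observing all input dimensions, as it does in (1). We do not know whether the beam condition remains necessary when the shared terminal has a rank-deficient channel matrix.

## A Proof of Lemma 1

(i) For $0\preceq\Lambda\preceq\mathbf I$, inequality (10) with $\Delta=0$ gives $h(\Lambda)+h(\mathbf I-\Lambda)\le h(\mathbf I)$. An element of largest trace must then maximize every $\langle\,\cdot\,,\Lambda\rangle$, so it is greatest. Taking $\Delta=-\mathbf I$ shows in the same way that an element of smallest trace is least.

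(ii) Let $\mathcal K^\Xi$ be the face of $\mathcal K$ on which $\langle\,\cdot\,,\Xi\rangle$ is maximal. Its support function is
$$
h^\Xi(\Delta)=\lim_{s\to\infty}\left[h(\Delta+s\Xi)-sh(\Xi)\right]\le h(\Delta).
$$
Every such face inherits (10).

We claim that, for $\Xi\succeq0$, the faces $\mathcal K^{\Xi}$ and $\mathcal K^{-\Xi}$ also inherit (11). Let $(\Lambda,\Gamma)$ satisfy (11). By (10),
$$
\begin{aligned}
h(\Lambda-\Gamma+s\Xi)-h(-\Gamma+s\Xi)&\ge h(\Lambda-\Gamma)-h(-\Gamma)=h(\Lambda),\\
h(\Lambda-\Gamma-s\Xi)-h(\Lambda-s\Xi)&\ge h(\Lambda-\Gamma)-h(\Lambda)=h(-\Gamma).
\end{aligned}
$$
Let $s\to\infty$ and use $h^{\pm\Xi}\le h$. We obtain $h^{\pm\Xi}(\Lambda-\Gamma)\ge h^{\pm\Xi}(\Lambda)+h^{\pm\Xi}(-\Gamma)$ for both signs. The reverse inequality holds for every support function, which proves the claim.

We now use induction on $J$. For $J=0$, the assertion is the spectral theorem. For $J\ge1$, write $(\Lambda,\Gamma)=(\Lambda_J,\Gamma_J)$. Inequality (10), with base point $\Delta-s\Gamma$, gives
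$$
h(\Delta)+h(\Delta+s\Lambda-s\Gamma)\le h(\Delta-s\Gamma)+h(\Delta+s\Lambda).
$$
Subtract $s$ times (11) and let $s\to\infty$. The result is $h+h^{\Lambda-\Gamma}\le h^{-\Gamma}+h^\Lambda$, that is,
$$
\mathcal K+\mathcal K^{\Lambda-\Gamma}\subseteq\mathcal K^{-\Gamma}+\mathcal K^{\Lambda}. \tag{12}
$$

The least element of $\mathcal K^{-\Gamma}$ is $\underline\Sigma$. Let $\Sigma'$ be the least element of $\mathcal K^\Lambda$. By (11), some point of $\mathcal K^\Lambda$ minimizes $\langle\,\cdot\,,\Gamma\rangle$ over $\mathcal K$. Since $\Sigma'$ lies below that point, it is a minimizer too. Hence $\Sigma'\in\mathcal K^{\Lambda-\Gamma}$.

Given $\Sigma\in\mathcal K$, apply (12) to $\Sigma+\Sigma'$. There are $\Sigma_1\in\mathcal K^{-\Gamma}$ and $\Sigma_2\in\mathcal K^\Lambda$ with
$$
\Sigma-\underline\Sigma=(\Sigma_1-\underline\Sigma)+(\Sigma_2-\Sigma').
$$
Apply the induction hypothesis to the two faces. Each bracket is a sum of terms $vv^T$ that meet the requirement for all $j<J$. The first bracket is orthogonal to $\Gamma$, so all of its vectors satisfy $\Gamma v=0$. The second is orthogonal to $\Lambda$, so all of its vectors satisfy $\Lambda v=0$. ∎

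## B Proof of Theorem 3

**Upper bound.** We first construct commuting projections $P_j'$ close to $P_j$. Write $\epsilon_j=\|P_j'-P_j\|$, and start with $P_1'=P_1$.

Given $P_1',\dots,P_{j-1}'$, apply to $P_j$ the commuting contractions
$$
Q\mapsto P_i'QP_i'+(\mathbf I-P_i')Q(\mathbf I-P_i'),\qquad i<j.
$$
The result commutes with each $P_i'$. Its distance from $P_j$ is at most $\sum_{i<j}\|P_i'P_j-P_jP_i'\|\le\sum_{i<j}(\gamma+\epsilon_i)$. Round its eigenvalues to the nearer of $0$ and $1$ to obtain $P_j'$. Then $\epsilon_j\le2\sum_{i<j}(\gamma+\epsilon_i)$, and so $\epsilon_j\le\epsilon:=3^{J-1}\gamma$.

If $\epsilon^2\ge1/2$, then $\delta\le\max_jC_j\le\frac t2\log\kappa\le t\kappa^2\epsilon^2$.

Otherwise $P_j$ and $P_j'$ have the same rank. Let the columns of $O$ be an orthonormal basis of the range of $P_j'$. Theorem 1, with $V$ a common orthonormal eigenbasis of the $P_j'$, approaches the rate $-\frac12\log\det O^TN_jO$ on link $j$. A unit vector $z$ in this range satisfies $\|(\mathbf I-P_j)z\|\le\epsilon$. Hence
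$$
O^TN_jO\preceq(1+2\kappa^2\epsilon^2)\,O^TP_jN_jP_jO .
$$
Since $\det O^TP_jN_jP_jO\le e^{-2C_j}$, the loss is again at most $t\kappa^2\epsilon^2$.

**A symmetry between the two cases.** Fix a scheme, and put
$$
\Psi(M)=\log\det M-F(M),\qquad \Theta(N)=-\Psi(N^{-1}).
$$
At $N=M^{-1}$, we have $\nabla\Theta(N)=M-M\nabla F(M)M\succeq0$. This matrix is nondecreasing in $M$, which is a form of the Fisher information inequality used in [1].

To check this, let $A=M-S^{-1}$ and $\xi_m=M\,\mathbb E[X_m|Y_M^n]-AY_{M,m}$. Let $S'$ be the average input second moment. Expansion gives
$$
\frac1n\sum_m\mathbb E\,\xi_m\xi_m^T=M-M\nabla F(M)M+S^{-1}S'S^{-1}-S^{-1}.
$$
Increasing $M$ by $\Lambda\succeq0$ adds $\Lambda X_m+\Lambda^{1/2}W_m'$ to the sufficient statistic $AY_{M,m}$, where $W_m'$ is fresh standard Gaussian noise. The conditional mean of the new $\xi_m$, given $Y_M^n$, is the old $\xi_m$. So its second moment can only increase.

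We therefore have
$$
L(M)=\log\det M-G(M)+\Theta(M^{-1}), \tag{13}
$$
where $G$ and $\Theta$ have positive semidefinite gradients that are nonincreasing in their own arguments. The function $N\mapsto-L(N^{-1})$ has the same form, with $G$ and $\Theta$ exchanged, and it also satisfies (9).

In Case R, make this replacement. In both cases we then have (9), (13) and $2R_j=L(\mathbf I)-L(N_j)$. We continue to write $\Psi(M)=-\Theta(M^{-1})$, and we shift $G$ by a constant so that $L(\mathbf I)=0$.

**Lower bound.** Assume $\gamma>0$, attained by $P_1$ and $P_2$. By the principal-angle decomposition, there are a plane and an angle $\theta\in(0,\pi/2)$ with the following properties. For $j=1,2$, the plane has an orthonormal basis $p_j,q_j$ with $P_jp_j=p_j$ and $P_jq_j=0$. Moreover, $p_1^Tp_2=\cos\theta$ and $\gamma=\sin\theta\cos\theta$.

Put $d=2\max_j(C_j-R_j)$ and $\eta=\mu/2<1/2$. For $0\le a,b\le\eta$, define
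$$
W_j(a,b)=\mathbf I-ap_jp_j^T+bq_jq_j^T .
$$
These matrices and their inverses exceed $S^{-1}$, because $S^{-1}\preceq(1-\mu)\mathbf I$.

The eigenvalues of $N_j$ are at most $1-\eta$ on the range of $P_j$, and at least $1+\eta$ on its kernel. Hence $2c(W_j(a,b),N_j)=2C_j+\log(1-a)$. Applying (9) to the pairs $(\mathbf I,W_j)$ and $(W_j,N_j)$ gives
$$
\log(1+b)-d\le(G+\Psi)(W_j(a,b))\le\log(1+b). \tag{14}
$$
Both $G$ and $\Psi$ are nondecreasing. So each changes by at most $d$ when $a$ varies with $b$ fixed.

Write $\Phi(M)=\nabla\Theta(M^{-1})$, which is nondecreasing in $M$. Note that $W_j(a,b)^{-1}-W_j(0,b)^{-1}=\frac a{1-a}p_jp_j^T$. Monotonicity of the gradients now gives
$$
p_j^T\nabla G(\mathbf I)p_j\le d/\eta,\qquad p_j^T\Phi(W_j(a,b))p_j\le d/a\quad(a>0). \tag{15}
$$

Set $\beta=\frac\eta4\cos^2\theta$ and $W=W_2(\eta,\beta)$. On the plane, $q_1q_1^T+p_2p_2^T$ has least eigenvalue $1-\sin\theta\ge\frac12\cos^2\theta$. Therefore
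$$
W_1(\beta,\eta)-W=\eta(q_1q_1^T+p_2p_2^T)-\beta(p_1p_1^T+q_2q_2^T)\succeq0 .
$$
Let $Q=\nabla G(\mathbf I)+\Phi(W)\succeq0$. By (15) and the last display,
$$
p_1^TQp_1+p_2^TQp_2\le\frac{3d}\eta+\frac d\beta\le\frac{7d}{4\beta}.
$$
Up to sign, $q_2\sin\theta=p_1-p_2\cos\theta$. Hence $\beta\,q_2^TQq_2\le7d/(2\sin^2\theta)$.

Finally, compare $W$ with $W'=W_2(\eta,0)$. Monotonicity of the functions and of their gradients gives
$$
\begin{aligned}
G(W)-G(W')&\le G(W_2(0,\beta))-G(\mathbf I)+d\le\beta\,q_2^T\nabla G(\mathbf I)q_2+d,\\
\Psi(W)-\Psi(W')&=\Theta(W'^{-1})-\Theta(W^{-1})\le\beta\,q_2^T\Phi(W)q_2 .
\end{aligned}
$$
By (14), the left sides sum to at least $\log(1+\beta)-d$. Since $\beta\le1/8$,
$$
\frac{11}{12}\beta\le\log(1+\beta)\le2d+\frac{7d}{2\sin^2\theta}\le\frac{11d}{2\sin^2\theta}.
$$
Thus every scheme has $d/2\ge\beta\sin^2\theta/12=\mu\gamma^2/96$. ∎
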